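\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
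\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\Bp}{\mathcal{B}}

\title{Dimension-Free Hilbert--Schmidt Bounds for Brenier Maps\\ from the Standard Gaussian to Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be the Brenier map from the standard Gaussian measure on $\R^{d}$ to a log-concave probability measure $\nu$ with compact support $K$. We prove that $\|\D T(x)\|_{\HS}\leq22\diam(K)$ at every point of differentiability. Thus the recent dimension-free bound on the largest eigenvalue of $\D T$ holds, up to a universal factor, for the Euclidean norm of the whole spectrum. This determines the set of possible Jacobian matrices up to a universal dilation. The bound follows from a pointwise inequality, $\|\D T(x)\|_{\HS}^{2}\leq962\int|T(x)-y|^{2}\dd\nu(y)$, which holds for every log-concave $\nu$. For semi-log-concave targets on convex bodies, we obtain a Hilbert--Schmidt bound with the optimal exponential rate.

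Unlike the Lipschitz bound, the result does not follow from curvature bounds on the source. For source potentials with $0\preceq\D^{2}V\preceq\Id$ and log-concave targets, the best coefficient of $\diam(K)$ has order $\sqrt{1+\log d}$. This order is already attained by increasing a single variance of the standard Gaussian.
\end{abstract}

\section{Introduction}

\subsection{The problem}

Let $T=\nabla\Phi$ be the Brenier map \cite{Brenier,McCann} from the standard Gaussian measure $\gamma_{d}$ to a log-concave probability measure with compact support $K\subset\R^{d}$. For uniform targets, Kolesnikov obtained $\Lip(T)\leq C\sqrt d\,\diam(K)$ and asked whether the dimension is needed \cite[Theorem 4.2 and Problem 4.3]{Kolesnikov2011}. Gw\'o\'zd\'z \cite{Gwozdz} recently settled this problem with the optimal estimate
\begin{equation}\label{eq:gwozdz}
\|\D T\|_{\op}\leq\frac{\diam(K)}{\sqrt{2\pi}}.
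\end{equation}
This is a statement about one eigenvalue of $\D T$. We ask how large the $d$ eigenvalues can be simultaneously. In other words, \emph{which matrices occur as $\D T(x)$ when the target has diameter at most one?}

Two examples suggest an answer. For the uniform measure on a box with sides $\ell_{1},\dots,\ell_{d}$, the eigenvalues of $\D T(0)$ are $\ell_{i}/\sqrt{2\pi}$, so their squares add up to $\diam(K)^{2}/(2\pi)$. For the uniform measure on a ball, every eigenvalue of $\D T(0)$ has order $\diam(K)/\sqrt d$. In both cases, the Hilbert--Schmidt norm is comparable to the diameter, although \eqref{eq:gwozdz} allows it to be $\sqrt d$ times larger.

We prove that the diameter controls the Hilbert--Schmidt norm for all log-concave targets, uniformly in the point. We also show that this depends on the isotropy of the source. The Lipschitz theory of \cite{Gwozdz} requires only an upper bound on the Hessian of the source potential. The Hilbert--Schmidt bound fails in that class, and it fails even for a Gaussian source which has been stretched in one direction.

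\subsection{Notation}

For matrices of the same size, we set $\langle A,A'\rangle:=\tr(A^{\top}A')$ and $\|A\|_{\HS}^{2}:=\langle A,A\rangle$. The eigenvalues of a symmetric matrix are $\lambda_{1}\geq\dots\geq\lambda_{d}$, functions of such a matrix are defined spectrally, and $\preceq$ is the Loewner order. We write $a_{+}:=\max\{a,0\}$, and $B_{R}$ is the open ball of radius $R$ about the origin. The letters $c$ and $C$ denote positive universal constants. Log-concave measures may be supported on affine subspaces. The barycentre and total variance of $\nu$ are
\[
b_{\nu}:=\int y\dd\nu(y),\qquad\sigma_{\nu}^{2}:=\int|y-b_{\nu}|^{2}\dd\nu(y).
\]
For $\rho\geq0$, a probability measure is \emph{$\rho$-semi-log-concave on a convex body} $K$ if its density is proportional to $e^{-W}\1_{\operatorname{int}K}$, where $W+\frac\rho2|\cdot|^{2}$ is finite and convex on $\operatorname{int}K$. Brenier maps are identified with their continuous representatives. Every estimate on $\D T$ is asserted at all points where $T$ is differentiable.

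\subsection{Main results}

Our first theorem is a pointwise reverse Poincar\'e inequality. It does not require compact support.

\begin{theorem}[Hilbert--Schmidt bound]\label{thm:main}
Let $\nu$ be a log-concave probability measure on $\R^{d}$. The Brenier map $T$ from $\gamma_{d}$ to $\nu$ is locally Lipschitz, and
\begin{equation}\label{eq:main}
\|\D T(x)\|_{\HS}^{2}\leq2\int|T(x)-y|^{2}\dd\nu(y)+960\,\sigma_{\nu}^{2}
=2|T(x)-b_{\nu}|^{2}+962\,\sigma_{\nu}^{2}.
\end{equation}
In particular, if $\nu$ has compact support $K$, then
\begin{equation}\label{eq:main-diam}
\|\D T(x)\|_{\HS}\leq22\diam(K).
\end{equation}
\end{theorem}

Together with the example of a box, this answers the question above up to a universal factor.

\begin{corollary}[The possible Jacobians]\label{cor:jacobians}
Let $\mathcal J_{d}$ be the set of all matrices $\D T(x)$, where $T$ is the Brenier map from $\gamma_{d}$ to a log-concave probability measure whose support has diameter at most one. Then
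\[
\bigl\{A\succeq0:\|A\|_{\HS}\leq(2\pi)^{-1/2}\bigr\}\subset\mathcal J_{d}\subset\bigl\{A\succeq0:\|A\|_{\HS}\leq22\bigr\}.
\]
\end{corollary}

Hence a family of matrix norms admits a dimension-free diameter bound exactly when it is uniformly dominated by the Hilbert--Schmidt norm on positive semidefinite matrices. For another interpretation, let $G\sim\gamma_{d}$. By \eqref{eq:main-diam} and the Gaussian Poincar\'e inequality,
\[
\E\bigl|T(x+sG)-\E T(x+sG)\bigr|^{2}\leq484\,s^{2}\diam(K)^{2}\qquad(x\in\R^{d},\ s>0),
\]
while the perturbation $sG$ has total variance $s^{2}d$.

For targets with negative curvature, the sharp Lipschitz coefficient found in \cite[Theorem 1.4]{Gwozdz} is
\[
\Bp(r):=\frac1{\sqrt{2\pi}}\int_{-1/2}^{1/2}e^{rt^{2}/2}\dd t,\qquad r=\rho\diam(K)^{2}.
\]
Passing to the Hilbert--Schmidt norm costs at most a factor $C\sqrt{1+r}$.

\begin{theorem}[Semi-log-concave targets]\label{thm:semi}
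Let $\rho\geq0$, let $\nu$ be $\rho$-semi-log-concave on a convex body $K$, and set $r:=\rho\diam(K)^{2}$. The Brenier map $T$ from $\gamma_{d}$ to $\nu$ satisfies
\[
\|\D T(x)\|_{\HS}\leq C\sqrt{1+r}\,\Bp(r)\diam(K).
\]
\end{theorem}

Since $\Bp(r)$ is optimal for the operator norm and $\log\Bp(r)\sim r/8$ as $r\to\infty$, the exponential rate in this estimate is optimal.

Finally, we determine what remains true for the log-concave sources of \cite[Theorem 1.5]{Gwozdz}.

\begin{theorem}[Log-concave sources]\label{thm:sources}
The following statements hold in every dimension $d\geq1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item Let $\mu$ be a probability measure with density proportional to $e^{-V}$, where $V$ and $\frac12|\cdot|^{2}-V$ are finite and convex on $\R^{d}$. Let $\nu$ be a log-concave probability measure whose support is a convex body $K$. The Brenier map $T$ from $\mu$ to $\nu$ satisfies
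\[
\|\D T(x)\|_{\HS}\leq\tfrac94\sqrt{1+\log d}\,\diam(K).
\]
\item There exist $N\geq1$, a log-concave probability measure $\nu$ whose support is a convex body $K\subset\R^{d}$, and a point $x$, such that the Brenier map $T$ from $\mathcal N(0,\diag(N,1,\dots,1))$ to $\nu$ is $C^{1}$ and
\[
\|\D T(x)\|_{\HS}\geq c\sqrt{1+\log d}\,\diam(K).
\]
\end{enumerate}
\end{theorem}

The source in (ii) is admissible in (i). Part (ii) is the substantial half of the theorem. It shows that \eqref{eq:main-diam} cannot be reached by an argument which uses the source only through $0\preceq\D^{2}V\preceq\Id$.

\subsection{Constants}\label{sec:constants}

Let $C_{*}^{\HS}$ be the best dimension-free constant in \eqref{eq:main-diam}. Boxes are asymptotically extremal for \eqref{eq:gwozdz}, but they are not extremal here. Indeed, for the uniform measure on a ball $K$ of diameter one, symmetry and the change-of-variables formula give $\D T(0)=\lambda\Id$ with $\lambda^{d}=(2\pi)^{-d/2}\operatorname{vol}(K)$. By Stirling's formula, $\sqrt d\,\lambda\to\sqrt e/2$ as $d\to\infty$. Therefore,
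\[
\frac1{\sqrt{2\pi}}<\frac{\sqrt e}2\leq C_{*}^{\HS}\leq22.
\]

\subsection{Related works}

\paragraph{Pointwise bounds.}
Caffarelli's contraction theorem \cite{Caffarelli} controls the operator norm of $\D T$ for uniformly log-concave targets. De Philippis and Shenfeld \cite{DPS} and Gozlan and Sylvestre \cite{GS} proved versions for the trace, and Bidoia \cite{Bidoia} extended them to a class of functionals which includes all Schatten norms. For the Gaussian source, his theorem bounds $\|\D T\|_{\HS}^{2}$ by $\sqrt d\,\sup\|\D^{2}W^{*}\|_{\HS}$, where $W^{*}$ is the Legendre transform of the target potential. This supremum is infinite for uniform targets. The matrix estimates in \cite{Gwozdz2} concern Lipschitz perturbations of uniformly log-concave targets, and Colombo and Fathi \cite{CF} study the growth of Brenier maps when the target curvature degenerates at infinity. To our knowledge, the best earlier bound on $\|\D T\|_{\HS}$ in terms of the diameter is $\sqrt{d/(2\pi)}\,\diam(K)$, which follows from \eqref{eq:gwozdz}.

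The closest analogue of \eqref{eq:main-diam} concerns a different equation. Klartag \cite{Klartag} proved that $\Delta\psi\leq2R^{2}$ if the moment measure of the convex function $\psi$ is a regular log-concave measure supported in $\overline{B_{R}}$. There, the source potential is $\psi$ itself.

\paragraph{Integral bounds.}
Kolesnikov \cite{Kolesnikov2013} obtained dimension-free $L^{2}$ estimates on $\|\D T\|_{\HS}$ for uniformly log-concave targets. Klartag and Kolesnikov \cite{KK} proved concentration of the logarithms of the eigenvalues. We use one integral estimate, Lemma \ref{lem:average}. The third-derivative computation behind it appears in Zhang \cite[Section 3]{Zhang}, who credits \cite{Kolesnikov2013} and a multiplier argument from \cite{OpenAI}. Our contribution is the passage from the integral to the value at an arbitrary point.

\paragraph{Diffusions and couplings.}
The diffusion generated by the linearised Monge--Amp\`ere operator is studied in \cite{Klartag,Kolesnikov2014}. It is a mirror Langevin diffusion, and the synchronous coupling of Section \ref{sec:two-point} was used for such diffusions in \cite{ZPFP}, under a Lipschitz assumption on the square root of the Hessian. We need no such assumption. The coupling of Section \ref{sec:sums} is modelled on the block decomposition in \cite[Lemma 4.1]{Gwozdz}. Adding $t$ times an energy to a squared distance is a classical device for convex gradient flows \cite{Brezis}.

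\subsection{Proof strategy}

Write $A:=\D^{2}\Phi$. We run two copies $X$ and $X'$ of the Monge--Amp\`ere diffusion with the same noise. The first starts at the point $x$, and the second is stationary. With $Y:=T(X)$ and $Y':=T(X')$, we follow the quantity
\begin{equation}\label{eq:lyapunov}
\frac12|Y_{t}-Y_{t}'|^{2}+t\langle X_{t}-X_{t}',Y_{t}-Y_{t}'\rangle-\tr\phi_{t}(A(X_{t})),
\qquad\phi_{t}(a):=\frac14(a-t)_{+}(a+7t).
\end{equation}
At time zero, the trace equals $\frac14\|A(x)\|_{\HS}^{2}$. For large $t$, it vanishes, and \eqref{eq:lyapunov} is nonnegative because $T$ is monotone. It therefore suffices to bound the total drift from above.

For the standard Gaussian source, the drift of $Y$ is $-X$. Its contribution to the first term cancels the time derivative of the second, and this is the step which needs isotropy. What remains is bounded by a doubly stochastic average over pairs of eigenvalues of $A(X_{t})$ and $A(X_{t}')$. We choose $\phi_{t}$ so that every term is bounded by a function of the \emph{stationary} eigenvalue $b$ alone, with time integral at most $180b^{2}$. In this way, all scales of the spectrum are treated at once, and the pointwise estimate reduces to an integral one.

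For the lower bound in Theorem \ref{thm:sources}, we use the coordinate of large variance as a time variable. Far in the tail of that coordinate, the Monge--Amp\`ere equation becomes parabolic in the remaining variables, and their target potential may change with time. Eigenvalues of different sizes act at different times, so about $\log d$ scales can use the same bounded region in turn.

\subsection{Organisation}

Section \ref{sec:smooth} contains the estimates for smooth data. Section \ref{sec:approximation} deduces all upper bounds stated above. The example for Theorem \ref{thm:sources}(ii) is constructed in Section \ref{sec:example}, and Section \ref{sec:open} records two open questions.

\section{Coupling estimates in the smooth setting}\label{sec:smooth}

\subsection{The smooth setting}

Throughout this section, $T=\nabla\Phi$ is the Brenier map from $\mu$ to $\nu$, $A:=\D^{2}\Phi$, and we assume the following.
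\begin{enumerate}[label=(S\arabic*),leftmargin=3.2em]
\item The density of $\mu$ is proportional to $e^{-V}$, where $V\in C^{\infty}(\R^{d})$ and $0\preceq\D^{2}V\preceq\Id$.
\item The density of $\nu$ is proportional to $e^{-W}\1_{\Omega}$, where $\Omega$ is open and convex with diameter at most $D<\infty$, the function $W$ is smooth near $\overline\Omega$, and $\D^{2}W\succeq-\rho\Id$ on $\Omega$ for some $\rho\geq0$.
\end{enumerate}
We use two known facts. First, $T:\R^{d}\to\Omega$ is a smooth diffeomorphism, $A\succ0$, and
\begin{equation}\label{eq:MA}
\log\det A=W(T)-V+\mathrm{const};
\end{equation}
see \cite{CEF} and \cite[Proposition 2.1]{Gwozdz}. Second, $A\preceq L\Id$ for some $L<\infty$, and for $\mu=\gamma_{d}$, one may take $L=D\Bp(\rho D^{2})$ \cite[Theorems 1.4 and 1.5]{Gwozdz}. In particular,
\[
H:=\sup_{\R^{d}}\|A\|_{\HS}<\infty.
\]
When $\rho=0$, only the finiteness of $L$ will matter.

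\subsection{The Monge--Amp\`ere diffusion}

Let $\cL f:=\tr(A^{-1}\D^{2}f)-\langle\nabla W(T),\nabla f\rangle$, acting entrywise on vectors and matrices. Differentiating \eqref{eq:MA} once and twice gives
\begin{equation}\label{eq:LA}
\cL T=-\nabla V,\qquad
\cL A=\mathcal G-\D^{2}V+A\,\D^{2}W(T)A\succeq\mathcal G-\Id-\rho A^{2},
\end{equation}
where $\mathcal G_{ij}:=\tr(A^{-1}\partial_{i}A\,A^{-1}\partial_{j}A)$ is a Gram matrix, so $\mathcal G\succeq0$. The first identity also shows that $\cL f=e^{V}\operatorname{div}(e^{-V}A^{-1}\nabla f)$.

The diffusion with generator $\cL$ does not explode. Indeed, for $y_{0}\in\Omega$, the convex function $\Phi-\langle y_{0},\cdot\rangle$ has a unique minimum, so it tends to infinity at infinity. Its image under $\cL$ is $d-\langle\nabla W(T),T-y_{0}\rangle$, which is bounded. The semigroups killed outside large balls are symmetric with respect to $\mu$. Their increasing limit is symmetric and conservative, so $\mu$ is invariant.

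Let $\Sigma,\Sigma':\R^{d}\to\R^{d\times l}$ be smooth with $\Sigma\Sigma^{\top}=\Sigma'\Sigma'^{\top}=A^{-1}$. Given a Brownian motion $\xi$ in $\R^{l}$, independent of the initial data, we couple two copies of the diffusion by
\[
\mathrm dX_{t}=\sqrt2\,\Sigma(X_{t})\dd\xi_{t}-\nabla W(Y_{t})\dd t,\qquad
\mathrm dX_{t}'=\sqrt2\,\Sigma'(X_{t}')\dd\xi_{t}-\nabla W(Y_{t}')\dd t,
\]
where $Y:=T(X)$ and $Y':=T(X')$. By \eqref{eq:LA},
\begin{equation}\label{eq:dY}
\mathrm dY_{t}=\sqrt2\,(A\Sigma)(X_{t})\dd\xi_{t}-\nabla V(X_{t})\dd t,
\end{equation}
and similarly for $Y'$. We denote the generator of the pair by $\hL$. Primed quantities are evaluated at $x'$, and we write $\delta x:=x-x'$, $\delta y:=T(x)-T(x')$, and $\delta v:=\nabla V(x)-\nabla V(x')$. It\^o's formula and (S2) give
\begin{align}
\hL\tfrac12|\delta y|^{2}&=-\langle\delta v,\delta y\rangle+\|A\Sigma-A'\Sigma'\|_{\HS}^{2},\label{eq:ito1}\\
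\hL\langle\delta x,\delta y\rangle&\leq-\langle\delta x,\delta v\rangle+\rho D^{2}+2\langle\Sigma-\Sigma',A\Sigma-A'\Sigma'\rangle.\label{eq:ito2}
\end{align}

We integrate such inequalities as follows. Let $U$ be smooth and bounded below on $[0,\tau]\times\R^{2d}$, with $U_{0}(X_{0},X_{0}')$ bounded. Suppose that $(\partial_{t}+\hL)U\leq g_{1}-g_{2}$ for nonnegative Borel functions $g_{1},g_{2}$. Stopping on leaving a large ball and applying Fatou's lemma, we obtain
\begin{equation}\label{eq:dynkin}
\E U_{\tau}+\E\int_{0}^{\tau}g_{2}\dd t\leq\E U_{0}+\E\int_{0}^{\tau}g_{1}\dd t,
\end{equation}
where all functions are evaluated along $(t,X_{t},X_{t}')$.

Finally, let $S,S'\succ0$ have eigenvalues $a_{i},b_{j}$ and orthonormal eigenvectors $e_{i},e_{j}'$. Expanding in these bases gives, for all functions $f$ and $g$,
\begin{equation}\label{eq:klein}
\langle f(S)-f(S'),g(S)-g(S')\rangle=\sum_{i,j}\pi_{ij}\bigl(f(a_{i})-f(b_{j})\bigr)\bigl(g(a_{i})-g(b_{j})\bigr),
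\end{equation}
where the matrix $\pi_{ij}:=\langle e_{i},e_{j}'\rangle^{2}$ is doubly stochastic.

\subsection{The integral estimate}

\begin{lemma}[Energy and variance]\label{lem:average}
If $\mu=\gamma_{d}$, then
\[
\int\|A\|_{\HS}^{2}\dd\gamma_{d}\leq\frac{4+\rho L^{2}}3\,\sigma_{\nu}^{2}.
\]
\end{lemma}

\begin{proof}
At a given point, choose orthonormal coordinates in which $A$ is diagonal. By \eqref{eq:LA} and the symmetry of $\Phi_{ijk}$,
\begin{align*}
\tfrac13\cL\tr A^{3}&=\tr(A^{2}\cL A)+\sum_{i,j,k}\frac{\lambda_{j}+\lambda_{k}}{\lambda_{i}}\Phi_{ijk}^{2}\\
&\geq\sum_{i,j,k}\left(\frac{\lambda_{i}^{2}}{\lambda_{j}\lambda_{k}}+\frac{\lambda_{j}}{\lambda_{i}}+\frac{\lambda_{k}}{\lambda_{i}}\right)\Phi_{ijk}^{2}-(1+\rho L^{2})\|A\|_{\HS}^{2}.
\end{align*}
The three ratios have product one, so their sum is at least three. Set $I_{1}:=\int\|A\|_{\HS}^{2}\dd\gamma_{d}$ and $I_{2}:=\int\sum\Phi_{ijk}^{2}\dd\gamma_{d}$. Applying \eqref{eq:dynkin} to the bounded function $-\frac13\tr A^{3}$ along the stationary diffusion gives $3I_{2}\leq(1+\rho L^{2})I_{1}$.

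Let $h_{k}$ be the squared $L^{2}(\gamma_{d})$ norm of the component of $T$ of Hermite degree $k$. Then $\sigma_{\nu}^{2}=\sum_{k\geq1}h_{k}$, $I_{1}=\sum kh_{k}$, and $I_{2}=\sum k(k-1)h_{k}$. By the Cauchy--Schwarz inequality, $I_{1}^{2}\leq\sigma_{\nu}^{2}(I_{1}+I_{2})$, and the claim follows.
\end{proof}

\subsection{The two-point estimate}\label{sec:two-point}

We begin with the scalar inequality which eliminates the nonstationary eigenvalue. Define
\[
\omega(v):=1+v(2v-1)(4-v),\qquad
\theta_{t}(b):=b\,\omega\bigl(\sqrt{t/b}\bigr)_{+}+b\,\1_{\{4t<b\}}.
\]

\begin{lemma}[Scalar inequality]\label{lem:scalar}
For all $t\geq0$ and $a,b>0$,
\begin{equation}\label{eq:scalar}
(\sqrt a-\sqrt b)^{2}\left(1-\frac{2t}{\sqrt{ab}}\right)+(5t-a)\1_{\{a>t\}}\leq\theta_{t}(b).
\end{equation}
Moreover, $\int_{0}^{\infty}\theta_{t}(b)\dd t\leq180\,b^{2}$.
\end{lemma}

\begin{proof}
If $a\leq t$, the left-hand side can be positive only when $ab>4t^{2}$. In that case, $b>4t$ and $(\sqrt a-\sqrt b)^{2}\leq b$. If $a>t$, the left-hand side equals
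\[
b+9t-2\sqrt b\left(\sqrt a+\frac t{\sqrt a}\right)-2t\sqrt{\frac ab}
\leq b+9t-4\sqrt{tb}-2t\sqrt{\frac tb}=b\,\omega\bigl(\sqrt{t/b}\bigr).
\]
For the integral, note that $\omega>0$ on $[0,4]$, $\omega\leq1$ on $[4,4.1]$, and $\omega<0$ on $[4.1,\infty)$. With $t=bv^{2}$, we obtain
\[
\frac1{b^{2}}\int_{0}^{\infty}\theta_{t}(b)\dd t=\int_{0}^{\infty}2v\,\omega(v)_{+}\dd v+\frac14\leq\frac{2672}{15}+0.81+\frac14<180.\qedhere
\]
\end{proof}

\begin{proposition}[From the integral to a point]\label{prop:two-point}
Let $\mu=\gamma_{d}$ and $\tau>0$, and set
\[
S_{\tau}:=\sup_{\R^{d}}\sum_{k:\lambda_{k}(A)>\tau}\lambda_{k}(A)^{2}.
\]
For every $x\in\R^{d}$,
\begin{equation}\label{eq:two-point}
\|A(x)\|_{\HS}^{2}\leq2\int|T(x)-y|^{2}\dd\nu(y)+720\int\|A\|_{\HS}^{2}\dd\gamma_{d}+4S_{\tau}+2\rho\tau^{2}D^{2}+8\rho\tau LH^{2}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\Sigma=\Sigma'=A^{-1/2}$, $X_{0}=x$, and $X_{0}'\sim\gamma_{d}$. Let $a_{i}$ and $b_{j}$ be the eigenvalues of $A$ and $A'$.

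\textit{The two-point terms.}
Since the source is standard Gaussian, $\delta v=\delta x$. The term $-\langle\delta x,\delta y\rangle$ in \eqref{eq:ito1} therefore cancels $\partial_{t}(t\langle\delta x,\delta y\rangle)$. We discard $-t|\delta x|^{2}$ and apply \eqref{eq:klein} to the matrix terms in \eqref{eq:ito1} and \eqref{eq:ito2}. This gives
\begin{equation}\label{eq:drift1}
(\partial_{t}+\hL)\left[\tfrac12|\delta y|^{2}+t\langle\delta x,\delta y\rangle\right]
\leq\sum_{i,j}\pi_{ij}\bigl(\sqrt{a_{i}}-\sqrt{b_{j}}\bigr)^{2}\left(1-\frac{2t}{\sqrt{a_{i}b_{j}}}\right)+\rho tD^{2}.
\end{equation}

\textit{The spectral term.}
The function in \eqref{eq:lyapunov} is $\phi_{t}(a)=\frac14(a-t)_{+}^{2}+2t(a-t)_{+}$. It is convex and nondecreasing in $a$, and for $a>0$ with $a\neq t$,
\[
0\leq\phi_{t}(a)\leq a^{2}\1_{\{a>t\}},\qquad
0\leq\partial_{a}\phi_{t}(a)\leq2a,\qquad
(\partial_{a}-\partial_{t})\phi_{t}(a)=(5t-a)\1_{\{a>t\}}.
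\]
Let $\phi_{t}^{\eps}(a)$ be the average of $\phi_{t}(a-s)$ against a smooth probability density in $s$ supported in $[0,\eps]$. This function is smooth in $(t,a)$, is convex in $a$, and satisfies the first two bounds. Since $5t-a+s\geq0$ when $t<a\leq t+s$, we also have
\[
(\partial_{a}-\partial_{t})\phi_{t}^{\eps}(a)\leq(5t-a)\1_{\{a>t\}}+\eps.
\]
The trace of a convex function of a symmetric matrix is convex in that matrix. Hence $\cL\tr\phi_{t}^{\eps}(A)\geq\tr(\partial_{a}\phi_{t}^{\eps}(A)\,\cL A)$, and \eqref{eq:LA} yields
\begin{equation}\label{eq:drift2}
-(\partial_{t}+\cL)\tr\phi_{t}^{\eps}(A)\leq\sum_{i}(5t-a_{i})\1_{\{a_{i}>t\}}+d\eps+2\rho LH^{2}.
\end{equation}

\textit{Conclusion.}
Set $U_{t}:=\frac12|\delta y|^{2}+t\langle\delta x,\delta y\rangle-\tr\phi_{t}^{\eps}(A)$. Since $T$ is monotone, $U_{t}\geq-H^{2}$ and $U_{\tau}\geq-S_{\tau}$. We add \eqref{eq:drift1} and \eqref{eq:drift2}, and use \eqref{eq:scalar} and the fact that $(\pi_{ij})$ is doubly stochastic:
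\[
(\partial_{t}+\hL)U_{t}\leq\tr\theta_{t}(A')+\rho tD^{2}+2\rho LH^{2}+d\eps.
\]
The point $X_{t}'$ has law $\gamma_{d}$ for every $t$. Thus \eqref{eq:dynkin} and Lemma \ref{lem:scalar} give, as $\eps\downarrow0$,
\[
-S_{\tau}\leq\frac12\int|T(x)-y|^{2}\dd\nu(y)-\frac14\|A(x)\|_{\HS}^{2}+180\int\|A\|_{\HS}^{2}\dd\gamma_{d}+\frac{\rho\tau^{2}D^{2}}2+2\rho\tau LH^{2}.
\]
This is \eqref{eq:two-point}.
\end{proof}

\subsection{Sums of eigenvalues}\label{sec:sums}

The next estimate treats one scale of the spectrum at a time. It is used for Theorems \ref{thm:semi} and \ref{thm:sources}(i), but not for Theorem \ref{thm:main}.

\begin{lemma}[Partial sums]\label{lem:sums}
Under \textup{(S1)} and \textup{(S2)}, for every $x\in\R^{d}$ and $1\leq k\leq d$,
\[
\sum_{i=1}^{k}\lambda_{i}(A(x))\leq\frac94D\sqrt{\kappa},\qquad\kappa:=k+\rho(D^{2}+H^{2}).
\]
\end{lemma}

\begin{proof}
Fix an orthogonal matrix $(J_{1},J_{2})$ whose first block consists of eigenvectors for the $k$ largest eigenvalues of $A(x)$. Define the matrix fields
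\[
G_{1}:=J_{1}^{\top}AJ_{1},\qquad G_{2}:=J_{2}^{\top}A^{-1}J_{2},\qquad
\Sigma_{1}:=J_{1}G_{1}^{-1/2},\qquad\Sigma_{2}:=A^{-1}J_{2}G_{2}^{-1/2},
\]
where the second block is absent if $k=d$. The matrix $A^{1/2}(\Sigma_{1},\Sigma_{2})$ is orthogonal. We may therefore take $\Sigma:=(\Sigma_{1},0,\Sigma_{2})$ and $\Sigma':=(0,\Sigma_{1},\Sigma_{2})$, and we start both diffusions at $x$. By \eqref{eq:klein},
\[
\langle\Sigma-\Sigma',A\Sigma-A'\Sigma'\rangle=2k+\bigl\langle G_{2}^{1/2}-(G_{2}')^{1/2},G_{2}^{-1/2}-(G_{2}')^{-1/2}\bigr\rangle\leq2k.
\]
Moreover, (S1) implies $\langle\delta x,\delta v\rangle\geq|\delta v|^{2}$. Applying \eqref{eq:ito2} and \eqref{eq:dynkin} to $U=\langle\delta x,\delta y\rangle\geq0$, we obtain
\begin{equation}\label{eq:score}
\E\int_{0}^{t}|\delta v_{s}|^{2}\dd s\leq(4k+\rho D^{2})t\leq4\kappa t.
\end{equation}

We have $J_{1}^{\top}A\Sigma_{1}=G_{1}^{1/2}$ and $J_{1}^{\top}A\Sigma_{2}=0$. By \eqref{eq:dY}, the process $Z_{t}:=J_{1}^{\top}\bigl(\delta y_{t}+\int_{0}^{t}\delta v_{s}\dd s\bigr)$ is a martingale with
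\[
\E|Z_{t}|^{2}=4\int_{0}^{t}\E\tr G_{1}(X_{s})\dd s\geq4t\tr G_{1}(x)-2\kappa t^{2}.
\]
The inequality holds because $\tr G_{1}$ is bounded and $\cL\tr G_{1}\geq-\kappa$ by \eqref{eq:LA}. On the other hand, \eqref{eq:score} gives $\E|Z_{t}|^{2}\leq(D+2t\sqrt\kappa)^{2}$. The choice $t=D/(2\sqrt\kappa)$ proves the lemma.
\end{proof}

\section{Approximation and proofs of the upper bounds}\label{sec:approximation}

\subsection{Passage to the limit}

We use the following approximation result \cite[Lemmas 3.2 and 4.2]{Gwozdz}. If $\nu$ is $\rho$-semi-log-concave on a convex body $K$, then it is a limit, in the quadratic Wasserstein distance $W_{2}$, of measures $\nu_{n}$ supported in $K$ which satisfy (S2) with the same $\rho$. Every source in Theorem \ref{thm:sources}(i) is a $W_{2}$-limit of measures $\mu_{n}$ which satisfy (S1), and for $\mu=\gamma_{d}$, we take $\mu_{n}=\gamma_{d}$. The corresponding Brenier potentials, normalised at the origin, converge locally uniformly. Their gradients are equi-Lipschitz by \cite[Theorem 1.5]{Gwozdz}, so they converge locally uniformly too.

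\begin{lemma}[Limits of Jacobian bounds]\label{lem:limit}
Let $T_{n}$ be gradients of smooth convex functions on $\R^{d}$ with $\|\D T_{n}\|_{\HS}\leq g_{n}$. Suppose that $T_{n}\to T$ and $g_{n}\to g$ locally uniformly, where $g$ is continuous. Then $T$ is locally Lipschitz. At every point of differentiability, $\D T(x)$ is symmetric positive semidefinite and $\|\D T(x)\|_{\HS}\leq g(x)$.
\end{lemma}

\begin{proof}
The maps $T_{n}$ are locally equi-Lipschitz, which gives the first statement. By the divergence theorem, the mean of $\D T$ over $x+B_{\eps}$ is a boundary integral of $T$. It is therefore the limit of the corresponding means of $\D T_{n}$, and it tends to $\D T(x)$ as $\eps\downarrow0$ whenever this derivative exists. Convexity of the norm and of the positive semidefinite cone completes the proof.
\end{proof}

\subsection{Log-concave targets}

\begin{proof}[Proof of Theorem \ref{thm:main}]
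Assume first that (S2) holds with $\rho=0$. For $\tau=L$, the last three terms of \eqref{eq:two-point} vanish. Lemma \ref{lem:average} then gives \eqref{eq:main}, because $720\cdot\frac43=960$.

For a general log-concave $\nu$, we convolve with a small Gaussian, condition on a large ball, and apply the approximation above. This produces measures $\nu_{n}\to\nu$ in $W_{2}$ which satisfy (S2) with $\rho=0$. Their barycentres and variances converge, and their Brenier maps $T_{n}$ converge to $T$ in $\gamma_{d}$-measure \cite[Corollary 5.23]{Villani}. By \eqref{eq:main} for $T_{n}$, the functions $\log(1+|T_{n}|)$ are equi-Lipschitz. Together with convergence in measure, this makes the maps $T_{n}$ locally uniformly bounded, and hence locally equi-Lipschitz. They therefore converge locally uniformly to a representative of $T$, and Lemma \ref{lem:limit} proves \eqref{eq:main}.

If the support $K$ is compact, then $T(\R^{d})\subset K$ by continuity, and
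\[
\sigma_{\nu}^{2}=\frac12\iint|y-y'|^{2}\dd\nu(y)\dd\nu(y')\leq\frac12\diam(K)^{2}.
\]
The right-hand side of \eqref{eq:main} is thus at most $482\diam(K)^{2}$, which gives \eqref{eq:main-diam}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jacobians}]
The second inclusion follows from Theorem \ref{thm:main}. For the first, take the uniform measure on a box, possibly degenerate, with sides $\sqrt{2\pi}\,\lambda_{i}(A)$ along the eigenvectors of $A$. Its diameter is $\sqrt{2\pi}\,\|A\|_{\HS}$. The Brenier map is the product of the one-dimensional monotone maps, and its derivative at the origin is $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sources}(i)]
For smooth data, Lemma \ref{lem:sums} with $\rho=0$ gives $\lambda_{k}\leq\frac94Dk^{-1/2}$. We square and sum over $k\leq d$. The general case follows by approximation and Lemma \ref{lem:limit}.
\end{proof}

\subsection{Semi-log-concave targets}

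\begin{proof}[Proof of Theorem \ref{thm:semi}]
After dilating the target and using Lemma \ref{lem:limit}, we may assume (S2) with $D=1$ and $\rho=r$. We take $L=\Bp(r)\geq(2\pi)^{-1/2}$ and set
\[
\tau:=\frac1{32(1+r)L},\qquad k_{0}:=\lceil192(1+r)\rceil.
\]
Lemma \ref{lem:sums} gives $\lambda_{k}^{2}\leq6/k+6r(1+H^{2})/k^{2}$. Thus every eigenvalue $\lambda_{k}>\tau$ satisfies either $\lambda_{k}^{2}\leq12/k$, in which case $k\leq12/\tau^{2}$, or $\lambda_{k}^{2}\leq12r(1+H^{2})/k^{2}$. We use this alternative for $k>k_{0}$ and the bound $\lambda_{k}\leq L$ for $k\leq k_{0}$. Since $\log(1/\tau)\leq1/\tau\leq C(1+r)L^{2}$, we obtain
\[
S_{\tau}\leq k_{0}L^{2}+12\left(1+\log\frac{12}{\tau^{2}}\right)+\frac{12r(1+H^{2})}{k_{0}}\leq C(1+r)L^{2}+\frac{H^{2}}{16}.
\]
Also, $8r\tau L\leq1/4$ and $r\tau^{2}\leq1$. We insert these bounds and Lemma \ref{lem:average} into \eqref{eq:two-point} and take the supremum over $x$. The result is $H^{2}\leq C(1+r)L^{2}+H^{2}/2$. Since $H$ is finite, the theorem follows.
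\end{proof}

\section{Sharpness for anisotropic Gaussian sources}\label{sec:example}

We construct the inverse potential $\Psi=\Phi^{*}$ directly and read off the target from the Monge--Amp\`ere equation. The difficulty is to make this target log-concave and of bounded diameter. We first solve the corresponding problem for a parabolic Monge--Amp\`ere expression of the type studied in \cite{Kitagawa}, and then turn the time variable into a space coordinate.

\begin{proposition}[A parabolic example]\label{prop:parabolic}
For every integer $m\geq1$, there exist positive integers $n,p\leq C^{m}$ and a smooth function $(s,u)\mapsto f_{s}(u)$ on $\R\times B_{5}$, where $B_{5}\subset\R^{p}$, with the following properties. All gradients and Hessians are taken in $u$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.6em]
\item Each $f_{s}$ is even, $\D^{2}f_{s}\succ0$, and $|\nabla f_{s}(u)|\to\infty$ as $|u|\to5$.
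\item $\partial_{s}f_{s}(u)=0$ unless $0<s<3$ and $|u|<4$.
\item The function $w_{s}:=-\partial_{s}f_{s}+\frac12|\nabla f_{s}|^{2}-\frac1n\log\det\D^{2}f_{s}$ satisfies $\D^{2}w_{s}\succeq\frac14\Id$.
\item At $s_{0}:=2^{-m}$, we have $\|(\D^{2}f_{s_{0}}(0))^{-1}\|_{\HS}^{2}\geq mn/1024$.
\end{enumerate}
\end{proposition}

The function $f_{s}$ will be a quadratic form plus a steep barrier outside a moving ellipsoid.

\subsection{The moving ellipsoid}

Fix smooth functions $\alpha,\zeta:\R\to[0,1]$ as follows. The function $\alpha$ equals $1$ on $(-\infty,1]$, vanishes on $[4,\infty)$, and satisfies $\alpha'\geq-1/2$. The function $\zeta$ is nondecreasing, vanishes on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$. Choose also a smooth $\vartheta:\R\to[s_{0}/4,3]$ with $0\leq\vartheta'\leq1$, such that $\vartheta(s)=s$ on $[s_{0}/2,2]$ and $\vartheta'=0$ outside $(0,3)$. For $1\leq j\leq m$, set
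\[
a_{j}(s):=\eta+2^{-j}\zeta(s/s_{0})\,\alpha(2^{j}s),\qquad
g_{j}(s):=1+\bigl(2^{j}\vartheta(s)\bigr)^{-1/2},\qquad\eta:=8^{-m-1}.
\]
With a dot for $\partial_{s}$, we have $\eta\leq a_{j}\leq1$, $\dot a_{j}\geq-1/2$, $1\leq g_{j}\leq3\cdot2^{m}$, and $\dot g_{j}\leq0$. The numbers $a_{j}$ will be the inverse eigenvalues of the quadratic form, and the numbers $g_{j}$ will define the ellipsoid.

\begin{lemma}[Confinement]\label{lem:tube}
For every $s\in\R$,
\[
\varkappa(s):=\min_{j}\left(\frac1{a_{j}}-\frac{\dot g_{j}}{2g_{j}}\right)\geq\frac1{16},
\qquad\frac1{256}\sum_{j=1}^{m}4^{j}g_{j}a_{j}\leq\frac{\varkappa(s)}2.
\]
\end{lemma}

\begin{proof}
Note that $\eta\sum_{j}4^{j}g_{j}\leq1/2$. If $s\notin[s_{0}/2,2]$, then every $a_{j}$ equals $\eta$ and $\varkappa\geq1$, so both claims hold. Let $s\in[s_{0}/2,2]$. If $2^{j}s\leq1$, then
\[
-\frac{\dot g_{j}}{2g_{j}}=\frac1{4s}\cdot\frac1{1+(2^{j}s)^{1/2}}\geq\frac1{8s}.
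\]
If $2^{j}s>1$, then $a_{j}\leq2s$. Hence $\varkappa\geq1/(8s)\geq1/16$. Finally,
\[
\sum_{j}4^{j}g_{j}a_{j}\leq\frac12+\sum_{j:2^{j}\leq4/s}\bigl(2^{j}+2^{j/2}s^{-1/2}\bigr)\leq\frac1s+\frac8s+\frac7s=\frac{16}s.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:parabolic}}

Let $n$ be a multiple of $256$, to be chosen last. We form $\R^{p}$ from $m$ blocks, the $j$th of dimension $4^{j}n/256$, so that $p\leq4^{m}n$. When $i$ is a coordinate index, $a_{i}$ and $g_{i}$ denote the values for its block. Derivatives are measured by their norms as multilinear forms. The symbol $\Lambda$ denotes quantities bounded by $C^{m}$, independently of $s$, of $n$, and of the parameter $M$ below.

\textit{The construction.}
Let $\chi$ be a fixed smooth function of $|u|^{2}$ with values in $[0,1]$, equal to $1$ for $|u|\leq3$ and to $0$ for $|u|\geq4$. Define a convex nondecreasing function $h$ on $[0,25)$ by $h(0)=0$ and $h'(t)=\zeta(t/8)/(25-t)$. Set
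\[
\beta_{s}(u):=\frac{\chi(u)}2\sum_{i}g_{i}u_{i}^{2}-1+\Gamma h(|u|^{2}).
\]
The Hessian of $h(|u|^{2})$ is at least $\frac18\Id$ for $|u|\geq3$. We can therefore fix $1\leq\Gamma\leq C2^{m}$ such that $\D^{2}\beta_{s}\succeq\Id$ on $B_{5}$. Since $\beta_{s}$ has its minimum $-1$ at the origin,
\begin{equation}\label{eq:beta}
\beta_{s}\geq\tfrac12|u|^{2}-1,\qquad|\nabla\beta_{s}|^{2}\geq2(\beta_{s}+1).
\end{equation}
Let $M:=C_{0}^{m}$, where $C_{0}$ is a sufficiently large universal constant, and define
\[
f_{s}:=f_{s}^{0}+\frac EM,\qquad f_{s}^{0}(u):=\frac{\chi(u)}2\sum_{i}\frac{u_{i}^{2}}{a_{i}},\qquad E:=e^{M\beta_{s}}.
\]
Evenness, the blow-up of the gradient, and (b) are immediate. From now on, we omit the index $s$.

The $u$-derivatives of order at most four of $f^{0}$, $\partial_{s}f^{0}$, and $\partial_{s}\beta$ are bounded by $\Lambda$. Those of $\beta$ are bounded by $\Lambda$ on $\overline{B_{4}}$, and by $\Lambda e^{4\beta}$ on $B_{5}$, because $(25-|u|^{2})^{-1}\leq Ce^{\beta}$. On $\{\beta\geq-1/2\}$, we have $|\nabla\beta|\geq1$ and $\D^{2}\log|\nabla\beta|^{2}\succeq-\Lambda\Id$. For $|u|\leq4$, the latter follows from the derivative bounds, and for $|u|\geq4$, from the formula $|\nabla\beta|=2\Gamma|u|/(25-|u|^{2})$. Since $\D^{2}e^{\psi}\succeq e^{\psi}\D^{2}\psi$ for every smooth $\psi$, it follows that
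\begin{equation}\label{eq:leading}
\D^{2}\bigl(E^{2}|\nabla\beta|^{2}\bigr)\succeq(2M-\Lambda)E^{2}\Id\succeq ME^{2}\Id\qquad\text{on }\{\beta\geq-1/2\}.
\end{equation}

\textit{The region $\beta\geq1/2$.}
Here, $E\geq e^{M/2}$, so
\[
\D^{2}f=\D^{2}f^{0}+E\bigl(\D^{2}\beta+M\nabla\beta\otimes\nabla\beta\bigr)\succeq\tfrac12E\,\Id.
\]
We expand
\[
w-\tfrac12E^{2}|\nabla\beta|^{2}=-\partial_{s}f^{0}+\tfrac12|\nabla f^{0}|^{2}+E\bigl(\langle\nabla f^{0},\nabla\beta\rangle-\partial_{s}\beta\bigr)-\tfrac1n\log\det\D^{2}f.
\]
The Hessian of the right-hand side has norm at most $\Lambda M^{C}e^{C\beta}E$. For the last term, this follows from $p/n\leq4^{m}$ and the inequality
\[
|\partial_{vv}\log\det S|\leq p\bigl(\|S^{-1}\|_{\op}\|\partial_{vv}S\|_{\op}+\|S^{-1}\|_{\op}^{2}\|\partial_{v}S\|_{\op}^{2}\bigr),\qquad S:=\D^{2}f.
\]
Since $Ee^{-C\beta}\geq e^{(M-C)/2}$, the term in \eqref{eq:leading} dominates when $C_{0}$ is large, and $\D^{2}w\succeq\Id$.

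\textit{The region $\beta\leq1/2$.}
By \eqref{eq:beta}, this region lies in $B_{2}$, where $\chi=1$ and $h(|u|^{2})=0$. On $B_{2}$,
\begin{equation}\label{eq:inner-hessian}
\D^{2}f=\diag\bigl(a_{i}^{-1}+Eg_{i}\bigr)+ME\,\nabla\beta\otimes\nabla\beta\succ0,
\end{equation}
which completes the proof of (a). Set $t_{i}:=Eg_{i}a_{i}$ and
\[
P:=\sum_{i}\left(\frac1{a_{i}}-\frac{\dot g_{i}}{2g_{i}}\right)g_{i}u_{i}^{2}-\frac1n\sum_{i}g_{i}a_{i},
\qquad R:=1+M\sum_{i}g_{i}u_{i}^{2}\frac{t_{i}}{1+t_{i}}.
\]
The determinant of \eqref{eq:inner-hessian} is $R\prod_{i}(1+t_{i})/a_{i}$. Hence, up to a function of $s$ alone,
\begin{equation}\label{eq:inner-w}
w=\frac12\sum_{i}\frac{1+\dot a_{i}}{a_{i}^{2}}u_{i}^{2}+\frac1n\sum_{i}\bigl(t_{i}-\log(1+t_{i})\bigr)+\left(EP+\frac12E^{2}|\nabla\beta|^{2}\right)-\frac1n\log R.
\end{equation}
The first term has Hessian at least $\frac12\Id$. The second is convex, because $t_{i}$ is convex in $u$ and $t-\log(1+t)$ is convex and increasing for $t\geq0$.

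Consider the third term. Where $\beta\geq-1/2$, we have $\sum_{i}g_{i}u_{i}^{2}\geq1$, so Lemma \ref{lem:tube} gives $P\geq\varkappa/2\geq1/32$. It follows that $\D^{2}\log(EP)\succeq(M-\Lambda)\Id\succeq0$. By \eqref{eq:leading}, the third term has a nonnegative Hessian there. Where $\beta\leq-1/2$, its Hessian has norm at most $\Lambda M^{2}e^{-M/2}\leq1/8$.

Finally, $t_{i}/(1+t_{i})$ is the logistic function evaluated at $M\beta+\log(g_{i}a_{i})$, and the logistic function has bounded derivatives. Together with $\sum_{i}g_{i}u_{i}^{2}\leq3$ and $R\geq1$, this gives $\|\D^{2}\log R\|_{\op}\leq\Lambda M^{4}$, independently of $n$. We take $n$ to be the least multiple of $256$ with $n\geq8\Lambda M^{4}$. Then $n,p\leq C^{m}$, and \eqref{eq:inner-w} gives $\D^{2}w\succeq(\frac12-\frac18-\frac18)\Id$. This proves (c).

\textit{The Hessian at the origin.}
At $s=s_{0}$, we have $a_{j}\geq2^{-j}$ for all $j$. By \eqref{eq:inner-hessian}, the matrix $\D^{2}f(0)$ is diagonal, and its entries on the $j$th block are at most $2^{j}+e^{-M}g_{j}\leq2^{j+1}$. Each block therefore contributes at least $4^{-j-1}\cdot4^{j}n/256=n/1024$ to the squared norm of the inverse. This proves (d).\qed

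\subsection{Proof of Theorem \ref{thm:sources}(ii)}

Fix $m$, and let $n,p,f,w$ be as in Proposition \ref{prop:parabolic}. These data remain fixed while $N\to\infty$.

\textit{The time coordinate.}
Set $s(z):=-\sqrt n\log z$ for $z>0$ and $s(z):=3$ for $z\leq0$, and define
\[
F(z,u):=\sqrt n\,f_{s(z)}(u).
\]
By (b), the function $F$ is smooth on $\R\times B_{5}$, and $F_{z}=0$ outside the compact set $K_{0}:=[0,1]\times\overline{B_{4}}$. Since $zF_{z}=-n\,\partial_{s}f$,
\begin{equation}\label{eq:clock}
zF_{z}+\tfrac12|\nabla_{u}F|^{2}-\log\det\D_{u}^{2}F=n\,w_{s(z)}(u)+\mathrm{const}.
\end{equation}

Let $e^{-W_{1}}$ be the density of $\mathcal N(0,1/N)$ on $[-2,2]$. We continue $W_{1}$ by its tangent lines to an interval $(-z_{N},z_{N})$, chosen so that the total mass is one. The condition on $z_{N}$ is
\[
\int_{0}^{z_{N}-2}e^{-2Nt}\dd t=\int_{0}^{\infty}e^{-2Nt-Nt^{2}/2}\dd t=\frac1{2N}\left(1-\frac{1+o(1)}{4N}\right),
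\]
so $2<z_{N}<3$ for large $N$. Let $\Psi_{1}'$ be the increasing map from this even log-concave density to $\mathcal N(0,N)$. Then $\Psi_{1}'(z)=Nz$ on $[-2,2]$, and $(\Psi_{1}')^{2}/(2N)-\log\Psi_{1}''=W_{1}+\mathrm{const}$.

\textit{The transport map.}
On $\Omega:=(-z_{N},z_{N})\times B_{5}$, set $\Psi(z,u):=\Psi_{1}(z)+F(z,u)$. Outside $K_{0}$, its Hessian is block diagonal and positive definite. On $K_{0}$, it is positive definite for large $N$ by the Schur complement criterion. Moreover, $|\nabla\Psi|\to\infty$ at $\partial\Omega$. Since $\Omega$ is bounded, $\nabla\Psi$ is a $C^{1}$ diffeomorphism onto $\R^{p+1}$ with inverse $T:=\nabla\Psi^{*}$ \cite[Theorem 26.5]{Rockafellar}. Thus $T$ is the Brenier map from $\mathcal N(0,\diag(N,1,\dots,1))$ to the probability measure on $\Omega$ with density proportional to $e^{-W}$, where
\[
W:=\frac{\Psi_{z}^{2}}{2N}+\frac12|\nabla_{u}\Psi|^{2}-\log\det\D^{2}\Psi.
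\]

\textit{Log-concavity of the target.}
By \eqref{eq:clock} and the block determinant formula, up to a constant,
\[
W=W_{1}(z)+n\,w_{s(z)}(u)+\frac{F_{z}^{2}}{2N}-\log\left(1+\frac{F_{zz}-\langle(\D_{u}^{2}F)^{-1}\nabla_{u}F_{z},\nabla_{u}F_{z}\rangle}N\right).
\]
Outside $K_{0}$, the last two terms vanish, and $W$ is locally a convex function of $z$ plus a convex function of $u$. On $K_{0}$, the Hessians of the last two terms are $O(1/N)$. The second term is smooth and independent of $N$, and its Hessian in $u$ is at least $\frac n4\Id$ by (c). The first term adds $N$ to the $(z,z)$ entry. By the Schur complement criterion, $\D^{2}W\succ0$ on $K_{0}$ for large $N$. Hence $W$ is convex on $\Omega$.

\textit{Conclusion.}
We have $\diam(\Omega)<12$. Let $z_{0}:=e^{-s_{0}/\sqrt n}$ and $x:=\nabla\Psi(z_{0},0)$. Since $F$ is even in $u$, the matrix $\D T(x)=(\D^{2}\Psi(z_{0},0))^{-1}$ is block diagonal, with $u$-block $n^{-1/2}(\D^{2}f_{s_{0}}(0))^{-1}$. By (d), this block has Hilbert--Schmidt norm at least $\sqrt m/32$.

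The example has dimension $p+1\leq C_{1}^{m}$ for a universal $C_{1}>1$. Given $d\geq C_{1}$, we choose $m=\lfloor\log d/\log C_{1}\rfloor$. In the remaining coordinates, we take a product with the map from the standard Gaussian to a cube of diameter one. For $d<C_{1}$, it suffices to take $N=1$ and the uniform measure on a cube.\qed

\section{Optimality and open questions}\label{sec:open}

\begin{remark}[No version for projections]
The directional estimate of \textup{\cite[Theorem 1.1]{Gwozdz}} shows that $\|\Pi\,\D T\,\Pi\|_{\op}\leq C\diam(\Pi K)$ for the standard Gaussian source, every log-concave target with compact support $K$, and every orthogonal projection $\Pi$. The Hilbert--Schmidt analogue is false. Indeed, replacing $\Psi(z,u)$ by $\Psi(z/\sqrt N,u)$ in Section \ref{sec:example} makes the source standard Gaussian and keeps the target log-concave. For the projection $\Pi$ onto the $u$-variables, we have $\diam(\Pi K)=10$, while $\|\Pi\,\D T\,\Pi\|_{\HS}\geq\sqrt m/32$ at some point.
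\end{remark}

\begin{question}
What is the value of the constant $C_{*}^{\HS}\in[\sqrt e/2,22]$ from Section \ref{sec:constants}?
\end{question}

Neither term on the far right of \eqref{eq:main} can be omitted. The identity map shows that the variance is needed. The map to the exponential distribution is not Lipschitz, so some dependence on $|T(x)-b_{\nu}|$ is needed too. In that example, however, $T'(x)^{2}$ grows only linearly in $T(x)$.

\begin{question}
Does the Brenier map from $\gamma_{d}$ to every log-concave probability measure $\nu$ satisfy
\[
\|\D T(x)\|_{\HS}^{2}\leq C\sigma_{\nu}\bigl(\sigma_{\nu}+|T(x)-b_{\nu}|\bigr)?
\]
\end{question}

\end{document}
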